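# Cumulative influence measure and the information cost of masking in high dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Influential observations can mask one another and hide relevant predictors. When both the predictors and the response are contaminated, general polynomial time remedies use about $s^2$ observations for $s$ nonzero coefficients among $p$, although about $s\log p$ suffice with unlimited computation. We show that this excess is controlled by the information $\mathcal I$ that the contaminated predictors carry about the signs of the coefficients, the signs being uniformly random. We construct a polynomial time deletion procedure based on a cumulative influence measure. Suppose that the clean predictors are Gaussian with known, well conditioned covariance, that the noise scale $\sigma$ is known, and that the signal-to-noise ratio is bounded. If a small fraction $\varepsilon$ of the rows is contaminated, the procedure, tuned with bounds on $\varepsilon$ and $\mathcal I$, reaches any error $\alpha\sigma$ with $\varepsilon\log(1/\varepsilon)\lesssim\alpha\le1$ once
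$$n\gtrsim\Big\{\frac{s}{\alpha^2}+\frac{\varepsilon^2(1+\mathcal I)^2}{\alpha^4}\Big\}\log p .$$
The contaminated predictors may depend freely on the support and the magnitudes of the coefficients, and the contaminated responses may depend on everything. Up to logarithms, the first term is necessary for every estimator, and the second is matched by a lower bound for low degree polynomials when $\mathcal I\le\min(s,\sqrt p)$. Unknown covariance and large signal-to-noise ratios are covered with a larger error floor.

**KEYWORDS** Computational barrier; high dimensional regression; influence measure; LASSO; masking; mutual information

## 1. Introduction

A few unrepresentative observations can decide which predictors a regression selects. The usual response is to measure the influence of each observation, remove the worst ones, and fit the model again (Cook 1977). This is difficult when there are many such observations, because they can conceal one another (masking) and make good observations look suspicious (swamping).

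For regression with more predictors than observations, Zhao et al. (2013) measured influence through the change in the marginal correlations after one deletion. Barry et al. (2020) extended this measure with expectiles and judged it by the accuracy of the LASSO on the cleaned sample. They contaminated the response, the predictors, or both. Contaminated predictors harmed the LASSO when the affected columns overlapped the support of the coefficient vector. With both kinds of contamination present, the measures flagged more than half of the good observations. Zhao et al. (2019) and Barry et al. (2021) proposed random group deletion against masking and swamping. Behind these works lies a basic question: when can a feasible cleaning procedure restore the accuracy of the LASSO?

Robust estimation theory answers this question at two extremes. If only the responses are contaminated, the penalized Huber estimator is nearly optimal with about $s\log p$ observations (Dalalyan and Thompson 2019; Thompson 2020). If the predictors are contaminated as well, this sample size still suffices with unlimited computation (Gao 2020). However, general polynomial time methods use about $s^2\log p$ observations (Balakrishnan et al. 2017; Liu et al. 2020; Liu and Novikov 2024). Reductions from a variant of the planted clique problem indicate that the square is unavoidable (Brennan and Bresler 2020). Smaller samples are known to suffice when the contaminated fraction is below about $s^{-1/2}$ (Chen, Caramanis, and Mannor 2013) or, for a sparse mean, when every nonzero coordinate is large (Ma et al. 2023).

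The schemes of Barry et al. (2020) lie between these extremes. Their contaminated predictors can be aimed at the important columns, but they take no account of the direction of each effect. The instances behind the computational lower bounds use the sign of every coefficient.

In this paper, we show that this difference controls the sample size. For a fixed small contaminated fraction, a fixed attainable accuracy and a bounded signal-to-noise ratio, about $(s+\mathcal I^2)\log p$ observations suffice in polynomial time under a well conditioned Gaussian design. Here $\mathcal I$ is the mutual information between the contaminated predictors and the uniformly random signs. No restriction is placed on the form of this information. The two extremes above correspond to $\mathcal I=0$ and to $\mathcal I$ of order $s$. The result follows from a statement about each fixed contaminated design: with about $(s+k^2)\log p$ observations, the procedure is accurate for all but a fraction $2e^{-k/4}$ of the sign patterns.

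To illustrate, take uncorrelated predictors. A group of outliers can cancel every marginal covariance by pulling against each coefficient. If the group has to guess the signs, it cancels about half of these covariances and doubles the others. The doubled variables are selected, and the group can then be seen in the selected columns. Our procedure therefore looks for influential observations in the columns chosen by the fit. The main difficulty is that the retained rows and the selected columns both depend on the signs. Lemma S3 resolves it by a bound that is uniform over all such choices.

Several ingredients come from earlier work. The deletion rule is a variant of spectral filtering (Diakonikolas and Kane 2023), and alternating a fit with a filter goes back at least to Diakonikolas et al. (2019). The semidefinite test follows Balakrishnan et al. (2017). Pensia, Jog, and Loh (2020) combined a filter on the predictors with the Huber loss. Candès and Plan (2009) studied the LASSO under random signs without contamination.

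Section 2 presents the model, the measure and the main results. Section 3 gives lower bounds, Section 4 applies the results to several contamination schemes, and Section 5 concludes. All proofs are in the Supplementary material at the end of the paper.

## 2. Models and methods

**Notation**

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The norm $\|\cdot\|_1$ is the sum of the absolute entries. Subscripts that are sets denote restriction, and $\circ$ is the entrywise product. We put
$$t_m=\sqrt{m\log p/n}.$$
The clean observations follow the model
$$y_i=x_i^\top\beta+e_i,\qquad 1\le i\le n, \tag{1}$$
with design matrix $X$. The support $A$ of $\beta$ has at most $s$ elements, where $s\ge1$. On $A$ we write $\beta=a\circ\xi$, with magnitudes $a_j>0$ and signs $\xi\in\{-1,1\}^A$.

### 2.1. Contamination model

We observe $(\tilde x_i,\tilde y_i)$, $1\le i\le n$, with design matrix $\tilde X$. These pairs equal $(x_i,y_i)$ outside an unknown set $O$ of at most $N=\varepsilon n$ rows. The set $O$ and the values placed there are arbitrary. We denote by
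$$O_x=\{i:\tilde x_i\ne x_i\}\subseteq O$$
the rows whose predictors were changed.

The procedure uses $N$, a noise scale $\sigma$, an integer $k\ge1$, and an upper bound $\Sigma_0$ for the covariance $\Sigma$ of the clean predictors. It does not use $s$.

### 2.2. Cumulative influence measure (CIM)

Fix an expectile level $\tau\in(0,1)$. Let $\ell$ be the convex loss with $\ell(0)=0$ and derivative
$$\psi(u)=|\tau-\mathbb 1(u\le0)|\,\max\{-2\sigma,\min(u,2\sigma)\}.$$
This is a clipped expectile loss, and $\tau=1/2$ gives the Huber loss. For a set $R$ of retained rows, let
$$\hat\beta_R\in\arg\min_{b\in\mathbb R^p}\ \frac1n\sum_{i\in R}\ell(\tilde y_i-\tilde x_i^\top b)+\lambda\|b\|_1,\qquad \lambda=\Lambda\sigma t_1, \tag{2}$$
where $\Lambda$ is a large constant.

For a positive semidefinite matrix $V$, the leverage of row $i$ in the direction $V$ is $q_i(V)=\tilde x_i^\top V\tilde x_i/n$. We use two kinds of classes of directions, each with a tolerance $\delta$:
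$$\mathcal V_k=\{V\succeq0:\operatorname{tr}V\le1,\ \|V\|_1\le k\},\qquad \delta(\mathcal V_k)=\varepsilon\log(1/\varepsilon)+kt_1,$$
$$\mathcal W_F=\{V\succeq0:\operatorname{tr}V\le1,\ V\text{ supported on }F\times F\},\qquad \delta(\mathcal W_F)=\varepsilon\log(1/\varepsilon)+t_{|F|}+t_{|F|}^2 .$$
The set $R$ *passes* a class $\mathcal V$ if
$$\max_{V\in\mathcal V}\Big\{\sum_{i\in R}q_i(V)-\operatorname{tr}(\Sigma_0V)\Big\}\le3K\delta(\mathcal V), \tag{3}$$
where $K$ is the numerical constant of Lemma S1.

Each row carries a cumulative influence $D_i\in[0,1]$. When (3) fails, a *deletion step* is made. Take a maximizer $V$, and let $T$ consist of the $\min(N,|R|)$ retained rows with the largest $q_i(V)$. Add $u\,q_i(V)$ to $D_i$ for every $i\in T$, where $u$ is the largest number that keeps all $D_i\le1$. Remove from $R$ the rows with $D_i=1$.

The CIM procedure is the following.

1. Start with all rows retained and all $D_i=0$.
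2. Make deletion steps until $R$ passes $\mathcal V_1$ and $\mathcal V_k$. Call the resulting set $R_1$.
3. Compute $\hat\beta_R$ and its support $S$. If $R$ passes $\mathcal W_S$, return $\hat\beta=\hat\beta_R$. Otherwise make a deletion step for $\mathcal W_S$ and repeat step 3.

Ties are broken by fixed measurable rules, so $R_1$ is a function of $\tilde X$ alone. Each deletion step removes at least one row. The procedure therefore solves $O(n)$ semidefinite programs, convex quadratic programs and eigenvector problems. As usual, we treat these polynomial time subroutines as exact.

### 2.3. Properties of CIM

We work under the following conditions.

**H1.** The $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\kappa I_p\preceq\Sigma\preceq\Sigma_0\preceq I_p$ for a constant $\kappa>0$.

**H2.** The $e_i$ are independent and identically distributed, independent of $X$, and $\mathbb P(|e_i|\le\sigma)\ge1/2$.

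**H3.** We have $\log p\le n\le p$ and $|O|\le N$, where $N=\varepsilon n$ is an integer with $1\le N\le n/4$.

Put $\gamma=\|\Sigma_0-\Sigma\|$. A known covariance gives $\gamma=0$. For an unknown covariance one takes $\Sigma_0=I_p$, so that $\gamma\le1$. Condition **H2** requires neither moments nor symmetry.

In the statements below, $\Lambda$ is any constant above a threshold that depends only on $\kappa$. The positive constants $c$ and $C$ depend only on $\kappa$, $\tau$ and $\Lambda$. The event $\mathcal E$, defined in Lemma S1, depends only on $X$ and the errors, and has probability at least $1-1/p$.

The first result assumes nothing about the signs.

**Theorem 1.** *Assume **H1–H3**, and suppose that*
$$\omega_0:=t_s+\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\varepsilon\gamma}\le c .$$
*On $\mathcal E$, for every $s$-sparse $\beta$ and every contamination, CIM deletes at most $|O_x|$ rows outside $O_x$, and*
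$$\|\hat\beta-\beta\|\le C\big(\sigma\omega_0+\|\beta_{A\setminus S}\|\big).$$

Thus swamping is limited, and no row is deleted when the predictors are clean. Moreover, the estimate can be inaccurate only if a substantial part of the signal is left out of the selected model. The next result shows that a given contaminated design can achieve this for very few sign patterns. Define
$$Q=3+\|\beta\|/\sigma,\qquad L=\log(1/\varepsilon)+\log\min\{Q,\log(sQ)\}.$$

**Theorem 2.** *Assume **H1–H3**, and suppose that*
$$\omega:=\sqrt{\frac{s\log p}{n}}+\varepsilon L+\sqrt{\varepsilon\gamma L}+\Big(\frac{\varepsilon^2k^2\log p}{n}\Big)^{1/4}\le c .$$
*There is a set $\Xi\subseteq\{-1,1\}^A$, determined by $(X,\tilde X,a)$, that contains all but a fraction at most $2e^{-k/4}$ of the sign vectors and has the following property. On $\mathcal E$, for every $\xi\in\Xi$ and every contamination of the responses allowed by **H3**,*
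$$\|\hat\beta-\beta\|\le C\sigma\omega .$$

For a bounded signal-to-noise ratio, $L$ is of order $\log(1/\varepsilon)$, so a small constant fraction of contaminated rows is allowed. If $\|\beta\|/\sigma$ grows polynomially in $n$, then $L\lesssim\log(1/\varepsilon)+\log\log n$.

The choice $k=\lceil\varepsilon\sqrt{n/\log p}\rceil$ costs nothing, since the last term of $\omega$ is then dominated by the first two. At the other end, $k\ge3(s+2)$ makes the exceptional fraction smaller than $2^{-s}$, so the bound holds for every sign vector.

We now allow the contaminated predictors to depend on the signs, and measure that dependence.

**H4.** The support and the magnitudes are fixed. The vector $\xi$ is uniform on $\{-1,1\}^A$ and independent of $X$ and the errors. The mutual information between $\xi$ and $(X,\tilde X)$ is at most $\mathcal I$ nats.

Dependence of $\tilde X$ on $X$, $A$ and $a$ is not counted in $\mathcal I$, and neither is any dependence of the contaminated responses.

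**Corollary 3.** *Assume **H1–H4**. Let $0<\eta<1$, $k=\lceil8(1+\mathcal I)/\eta\rceil$, and $C(\varepsilon L+\sqrt{\varepsilon\gamma L})\le\alpha\le1$. If*
$$n\ge C\Big(\frac{s}{\alpha^2}+\frac{\varepsilon^2k^2}{\alpha^4}\Big)\log p, \tag{4}$$
*then $\|\hat\beta-\beta\|\le\alpha\sigma$ with probability at least $1-\eta-1/p$.*

## 3. Lower bounds

The two propositions of this section adapt known arguments. They indicate how far (4) can be improved.

### 3.1. Statistical limits

**Proposition 4.** *Let $\Sigma=I_p$, $e_i\sim\mathcal N(0,\sigma^2)$ and $s\le p/8$. For every estimator there is a model satisfying **H1–H4**, with clean predictors and $\mathcal I=0$, in which the error is at least*
$$c\,\sigma\big\{\sqrt{s\log(p/s)/n}+\varepsilon\big\}$$
*with probability at least $1/4$.*

Hence the first term of (4) is necessary up to the logarithm. For known covariance and bounded $Q$, the error floor $\varepsilon L$ is optimal up to a factor $\log(1/\varepsilon)$.

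### 3.2. Computational limits

For the second term we use low degree polynomials, a standard model of efficient tests (Kunisky, Wein, and Bandeira 2019). The construction matches a conditional moment, as in Diakonikolas, Kong, and Stewart (2019) and Brennan and Bresler (2020).

Let $\Sigma=I_p$ and $0<\alpha\le1/2$. Under $P_0$ the sample is clean, $\beta=0$ and $e_i\sim\mathcal N(0,1)$. Under $P_1$, the vector $\beta$ has $l\le\min(s,\sqrt p)$ entries $\pm\alpha/\sqrt l$, with uniformly random positions and signs, and $e_i\sim\mathcal N(0,1-\alpha^2)$. Each $x_i$ is then replaced by $x_i-y_i\beta/\varepsilon$, independently with probability $\varepsilon\le1/4$. Given the support, the information in **H4** is at most $l\log2$.

**Proposition 5.** *Let $d\ge1$ and suppose that*
$$\vartheta:=\frac{8d\alpha^2\max(1,\varepsilon\sqrt n)}{\varepsilon^2l}\le\frac12 .$$
*Every statistic $f\in L^2(P_0)$ that is a polynomial of degree at most $d$ in the observed predictors, with arbitrary dependence on the responses, satisfies*
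$$|\mathbb E_1f-\mathbb E_0f|^2\le2\vartheta^2\operatorname{Var}_0(f).$$

An estimator with error below $\alpha/2$ would distinguish $P_1$ from $P_0$. By Proposition 5, polynomials of degree $d$ fail to separate them when $n\ll\varepsilon^2l^2/(\alpha^4d^2)$ and $\alpha^2\ll\varepsilon^2l/d$. If the second condition fails, then $\varepsilon^2l^2/\alpha^4\lesssim ds/\alpha^2$, and the first term of (4) dominates up to the factor $d$. Replacing $\varepsilon$ by $\varepsilon/2$ in $P_1$ gives $|O|\le N$ outside an event of probability at most $e^{-N/6}$.

For polylogarithmic $d$ and $\mathcal I$ of order $l$, this matches the second term of (4) up to logarithms. It is a bound for this class of statistics, and not for all polynomial time algorithms.

## 4. Application to contamination schemes

Table 1 applies Corollary 3 with uniform signs, bounded $Q$, and fixed admissible values of $\varepsilon$, $\alpha$ and $\eta$. In every line, the contaminated predictors may also use $X$, $A$, $a$ and independent randomness. The contaminated responses are unrestricted.

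**Table 1.** Sufficient sample sizes for CIM, up to constants.

| What the contaminated predictors use about the signs | $\mathcal I$ | Sample size |
|---|---|---|
| Nothing, as in the three schemes of Barry et al. (2020) | $0$ | $s\log p$ |
| Any message of $m$ bits computed from $\beta$ and the data | $m\log2$ | $(s+m^2)\log p$ |
| A separate sample of size $m$ from (1), with $\mathcal N(0,\sigma^2)$ errors | $\frac m2\log(1+\lVert\beta\rVert^2/\sigma^2)$ | $(s+m^2)\log p$ |
| Everything | $s\log2$ | $s^2\log p$ |

The values of $\mathcal I$ follow from the data processing inequality and, in the third line, from the capacity of the Gaussian channel. The last line recovers the known quadratic sample size. The second shows that about $\sqrt s$ arbitrary bits can be leaked without changing the order of the sample size.

## 5. Conclusion

We introduced a cumulative influence measure that is computed along the variables selected by the LASSO. Under a well conditioned Gaussian design and a small contaminated fraction, it deletes no more good rows than there are contaminated ones. Its estimate can be inaccurate only when relevant predictors are hidden. With uniform signs, the additional sample size that prevents this grows with the square of the information that the contaminated predictors carry about the signs.

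The results have limits. They concern the cleaned fit, and harmless contaminated rows may be retained. The constants have not been optimized, and we report no numerical study. The noise scale and a bound on the contaminated fraction are inputs. It remains open whether the iterated logarithm in $L$ can be removed at large signal-to-noise ratios, and whether similar results hold for designs as strongly correlated as those of neuroimaging.

## Supplementary material: proofs

In Sections S1–S3, $C$ and $c$ denote numerical constants.

### S1. The clean sample

Let $G\sim\mathcal N(0,1)$ be independent of $e_1$, and put $\mu(\rho)=\mathbb E\{G\,\psi(e_1+\rho G)\}$. For $h\in\mathbb R^p$ and $\rho=\|\Sigma^{1/2}h\|$, regressing $x_1$ on $x_1^\top h$ gives
$$\mathbb E\{\psi(e_1-x_1^\top h)x_1\}=-\mu(\rho)\Sigma h/\rho,$$
where the right side is read as zero for $h=0$. The variable $G\{\psi(e_1+\rho G)-\psi(e_1)\}$ is nonnegative and has mean $\mu(\rho)$. Restricting it to $|e_1|\le\sigma$ and $1/2\le G\le1$ shows that
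$$\mu(\rho)\ge c\min(\tau,1-\tau)\min(\rho,\sigma). \tag{5}$$

**Lemma S1.** *Under **H1–H3**, there are a numerical constant $K$ and an event $\mathcal E$ of probability at least $1-1/p$ on which the following hold. In (a) and (b), $\mathcal V$ is $\mathcal V_1$, $\mathcal V_k$ or any $\mathcal W_F$, and $V\in\mathcal V$ is arbitrary.*

*(a) $|n^{-1}\sum_ix_i^\top Vx_i-\operatorname{tr}(\Sigma V)|\le K\delta(\mathcal V)$.*

*(b) $n^{-1}\sum_{i\in T}x_i^\top Vx_i\le K\delta(\mathcal V)$ whenever $|T|\le2N$.*

*(c) For every set $U$ of columns and every $h$ supported on $U$,*
$$\Big\|\Big(\frac1n\sum_i\psi(e_i-x_i^\top h)x_i+\frac{\mu(\rho)}{\rho}\Sigma h\Big)_U\Big\|\le K\sigma t_{|U|}.$$

*Proof.* Consider first $\mathcal W_F$, with $|F|=m$. It suffices to treat $V=vv^\top$ with $\|v\|=1$. A standard Gaussian $n'\times m$ matrix $\mathsf G$ satisfies
$$\sqrt{n'}-\sqrt m-u\le\|\mathsf Gv\|\le\sqrt{n'}+\sqrt m+u\quad\text{for all unit }v$$
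with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001). For (a), take $n'=n$ and $u^2=Cm\log p$. For (b), take $n'=2N$ and $u^2=C\{m\log p+N\log(1/\varepsilon)\}$. A union bound over $m$, the at most $p^m$ sets $F$, and the at most $(e/2\varepsilon)^{2N}$ sets $T$ of size $2N$ proves both claims.

For $\mathcal V_k$, put $\pi_i=x_i^\top Vx_i$. This is a nonnegative combination of $\chi^2_1$ variables with total weight at most one. Hence $\mathbb Ee^{\pi_i/4}\le\sqrt2$, and $\mathbb E(\pi_i-M)_+\le6\varepsilon$ for $M=4\log(1/\varepsilon)$. Let $\phi(u)$ be either $u$ or $(u-M)_+$, and set
$$Y=\sup_{V\in\mathcal V_k}\Big|\sum_i\{\phi(\pi_i)-\mathbb E\phi(\pi_i)\}\Big|.$$
Let the $\zeta_i$ be independent uniform signs. Symmetrization and contraction, each of which costs a factor two (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), give, for $0<\theta\le c/k$,
$$\mathbb Ee^{\theta Y}\le\mathbb E\exp\Big(4\theta k\max_{j,j'}\Big|\sum_i\zeta_ix_{ij}x_{ij'}\Big|\Big)\le2p^2e^{Cn\theta^2k^2}.$$
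Taking $\theta=ct_1/k$ yields $Y\le Cnkt_1$ with probability at least $1-p^{-4}$. This gives (a). It also gives (b), because $\sum_{i\in T}\pi_i\le2NM+\sum_i(\pi_i-M)_+$. The class $\mathcal V_1$ is a special case.

For (c), write $\psi(u)=\psi(-\infty)+\int\mathbb 1(u>u')\psi'(u')\,du'$, where $|\psi(-\infty)|\le2\sigma$, $\psi'\ge0$ and $\int\psi'=2\sigma$. It therefore suffices to treat the indicators $\mathbb 1(e_i-x_i^\top h>u')$ with $u'\ge-\infty$. For $|U|=m$, Sauer's lemma shows that they form at most $(n+1)^{m+2}$ patterns on the sample. Fix a unit vector $v$ supported on $U$. Let $Y'$ be the supremum over $h$ and $u'$ of the centered sum of the variables $\mathbb 1(e_i-x_i^\top h>u')\,x_i^\top v$. Symmetrization gives
$$\mathbb Ee^{\theta Y'}\le(n+1)^{m+2}\,\mathbb E\prod_i\cosh(2\theta x_i^\top v)\le(n+1)^{m+2}e^{2n\theta^2}.$$
Thus $\mathbb P(Y'>u)\le(n+1)^{m+2}e^{-u^2/8n}$. Take $u=C\sqrt{nm\log p}$. A union bound over $m$, $U$, and a $1/2$-net of at most $5^m$ vectors $v$ completes the proof, since $n\le p$. ∎

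### S2. The deletion steps

**Lemma S2.** *Suppose that (a) and (b) hold. At every stage, at most $|O_x|$ rows outside $O_x$ have been deleted. Whenever $R$ passes a class $\mathcal V$,*
$$\sum_{i\in R\cap O_x}q_i(V)\le\gamma+5K\delta(\mathcal V)\qquad\text{for all }V\in\mathcal V. \tag{6}$$

*Proof.* Consider a deletion step, and write $\delta=\delta(\mathcal V)$. By (a), the rows outside $O_x$ contribute at most $\operatorname{tr}(\Sigma_0V)+K\delta$ to $\sum_{i\in R}q_i(V)$. Since (3) fails, the rows of $R\cap O_x$ contribute more than $2K\delta$. So do the rows of $T$, which have the largest leverages. By (b), the rows of $T\setminus O_x$ contribute at most $K\delta$.

Each step therefore adds more influence inside $O_x$ than outside it, and
$$\sum_{i\notin O_x}D_i\le\sum_{i\in O_x}D_i\le|O_x|.$$
Deleted rows have $D_i=1$, which proves the first claim.

The complement of $R\setminus O_x$ thus has at most $2N$ rows. By (a) and (b), $\sum_{i\in R\setminus O_x}q_i(V)\ge\operatorname{tr}(\Sigma V)-2K\delta$. Subtracting this from (3) gives (6). ∎

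### S3. A uniform bound on masking

Let $Z$ be a fixed matrix with at most $N$ rows and with columns indexed by $A$. Call a pair $(W,H)$ of sets of rows and columns *$(\Gamma,r)$-admissible* if
$$\|Z_{W,A\setminus H}\|\le\Gamma\quad\text{and}\quad\|a_H\|\le r .$$
In the application, $W$ is the set of retained outliers and $H$ is the set of hidden variables. Define the seminorm
$$f_{\Gamma,r}(x)=\max_{(W,H)\text{ admissible}}\|Z_{W,H}(a\circ x)_H\|_1,\qquad x\in\mathbb R^A .$$

**Lemma S3.** *Suppose that every column of $Z$ has norm at most $\Gamma$ and that $0<r\le\|a\|$. Put $P=\min\{\|a\|/r,\log(3s)\}$. For uniform signs $\xi$,*
$$\mathbb Ef_{\Gamma,r}(\xi)\le C\,\Gamma r\sqrt{N\log(3P)} .$$

*Proof.* Rescale so that $\Gamma=r=1$, and write $\beta=a\circ\xi$.

*Step 1: a preliminary bound.* Let $g=\max\|Z_{W,H}\beta_H\|$, the maximum being over admissible pairs. We show that
$$\mathbb Eg\le CP^{3/2}. \tag{7}$$
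Since $Z_{W,H}\beta_H=Z_{W,A}\beta-Z_{W,A\setminus H}\beta_{A\setminus H}$, we have $g\le\|Z\beta\|+\|a\|$. Also $\mathbb E\|Z\beta\|^2\le\|a\|^2$, so $\mathbb Eg\le2\|a\|$. It remains to prove $\mathbb Eg\le C\log^{3/2}(3s)$. We use chaining in the supremum norm, in the manner of Rudelson and Vershynin (2008).

For $b\in\mathbb R^A$, define
$$J(b)=\{j:|b_j|>a_j\},\qquad \mathsf X_b=\sum_j\xi_ja_j\operatorname{sign}(b_j)(|b_j|-a_j)_+ .$$
Let $(W,H)$ be admissible, let $u$ be a unit vector supported on $W$, and put $b=Z^\top u$. Then $\|b_{A\setminus H}\|\le1$, so $\|a_{J(b)}\|^2\le2$. Using $a_j(|b_j|-a_j)_+\le b_j^2/4$, we get
$$u^\top Z_{W,H}\beta_H=b_H^\top\beta_H\le \mathsf X_b+\|a_H\|^2+\tfrac14\|b_{A\setminus H}\|^2\le \mathsf X_b+\tfrac54 .$$
Hence $g\le5/4+\sup_{b\in\mathcal B}\mathsf X_b$, where
$$\mathcal B=\{b=Z^\top u:\ \|u\|\le1,\ \|a_{J(b)}\|^2\le2\}.$$
This set does not depend on $\xi$. It contains $0$ and lies in $[-1,1]^A$.

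For $b,b'\in\mathcal B$, the difference $\mathsf X_b-\mathsf X_{b'}$ is a Rademacher sum whose coefficients vanish outside $J(b)\cup J(b')$. These coefficients have Euclidean norm at most $2\|b-b'\|_\infty$, and $\ell_1$ norm at most $2\sqrt s\,\|b-b'\|_\infty$.

The dual Sudakov inequality states that, for a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $\mathsf g$, the Euclidean unit ball is covered by $\exp\{C(\mathbb E\|\mathsf g\|_*)^2/t^2\}$ balls of $\|\cdot\|_*$-radius $t$ (Ledoux and Talagrand 1991, Section 3.3). For $\|u\|_*=\|Z^\top u\|_\infty$ we have $\mathbb E\|\mathsf g\|_*\le C\sqrt{\log(3s)}$. Thus $\mathcal B$ contains a $2^{-i}$-net in the supremum norm with at most $\exp\{C4^i\log(3s)\}$ points. For $i=0$ we take the net $\{0\}$.

Join each $b$ to $0$ through its nearest points in the nets with $0\le i\le\lceil\log_2\sqrt s\rceil$. A link at level $i$ has coefficient norm at most $6\cdot2^{-i}$, so the largest link at that level has expectation at most $C\sqrt{\log(3s)}$. The remainder after the last level is at most $2$, by the $\ell_1$ bound. Summing over the levels proves (7).

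*Step 2: comparison with pairs that do not depend on the signs.* Put $M=\lceil P^3\rceil$. For $m=1,\dots,M$, choose an admissible pair $(W_m,H_m)$ with $W_m$ disjoint from $W_1,\dots,W_{m-1}$ and with $|W_m|$ as large as possible. Empty sets are allowed. These choices depend only on $Z$ and $a$. Therefore $Y_m=\|Z_{W_m,H_m}\beta_{H_m}\|$ satisfies $\mathbb EY_m^2\le1$.

Let $(W,H)$ be any admissible pair. Put $W^{(m)}=W\setminus(W_1\cup\dots\cup W_{m-1})$ and $n_m=|W\cap W_m|$. The pair $(W^{(m)},H)$ is admissible, so $|W^{(m)}|\le|W_m|$ by maximality. Since the $W_m$ are disjoint,
$$\sum_{m\le M}m\,n_m\le\sum_{m\le M}|W^{(m)}|\le N,\qquad |W^{(M+1)}|\le N/M. \tag{8}$$

On the rows $W\cap W_m$, extend vectors by zero and write
$$\beta_H=\beta_{H\setminus H_m}-\beta_{H_m\setminus H}+\beta_{H_m}.$$
The first two vectors have norm at most one. The first is multiplied by a submatrix of $Z_{W_m,A\setminus H_m}$, and the second by a submatrix of $Z_{W,A\setminus H}$. Both matrices have norm at most one. Hence
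$$\|Z_{W\cap W_m,H}\beta_H\|_1\le\sqrt{n_m}\,(2+Y_m).$$
The rows of $W^{(M+1)}$ contribute at most $g\sqrt{N/M}$. By (8) and the Cauchy–Schwarz inequality,
$$\|Z_{W,H}\beta_H\|_1\le\sqrt N\Big[\Big\{\sum_{m\le M}\frac{(2+Y_m)^2}{m}\Big\}^{1/2}+\frac g{\sqrt M}\Big].$$
The right side does not depend on $(W,H)$. By (7), its expectation is at most $\sqrt N\{3\sqrt{1+\log M}+C\}$. ∎

### S4. Proof of Theorem 1

The claim on deleted rows is in Lemma S2. Work on $\mathcal E$ and consider the final fit. Write
$$m=|S|,\quad H=A\setminus S,\quad U=A\cup S,\quad h=\hat\beta-\beta,\quad \rho=\|\Sigma^{1/2}h\|,\quad\mu=\mu(\rho).$$
We may assume $h\ne0$ and $t_s\le1$. Note that $\|\Sigma h\|\le\rho$ and $\|\beta_H\|\le\|h\|\le\rho/\sqrt\kappa$.

Put $\psi_i=\psi(\tilde y_i-\tilde x_i^\top\hat\beta)$, so that $|\psi_i|\le2\sigma$. The optimality condition for (2) is
$$\lambda z=\frac1n\sum_{i\in R}\psi_i\tilde x_i,$$
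where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. If $m\ge1$, multiply by the unit vector $z_S/\sqrt m$ and use (3) for $\mathcal W_S$. This gives
$$\Lambda t_m\le2\{1+3K(1+t_m+t_m^2)\}^{1/2}.$$
Hence $t_m\le1$ when $\Lambda>2\sqrt{1+9K}$.

Define $b=n^{-1}\sum_{i\in R\cap O_x}\psi_i\tilde x_i$, and define $w$ by
$$\lambda z=-\mu\Sigma h/\rho+w+b. \tag{9}$$
Then $w$ is the vector appearing in Lemma S1(c), plus a sum $n^{-1}\sum_{i\in O\cup R^c}c_ix_i$ with $|c_i|\le4\sigma$. By Lemma S2, $|O\cup R^c|\le2N$. Parts (b) and (c), inequality (6) and the Cauchy–Schwarz inequality give
$$\|w_U\|\le K\sigma t_{|U|}+4\sigma\sqrt{2\varepsilon K\delta(\mathcal W_U)},\qquad \|b_S\|\le2\sigma\sqrt{\varepsilon\{\gamma+5K\delta(\mathcal W_S)\}} .$$
Since $t_{|U|}\le t_m+t_s\le2$ and $\sqrt{\varepsilon t}\le\varepsilon+t$, there is a numerical constant $C_1$ such that
$$\|w_U\|+\|b_S\|\le C_1\sigma(t_m+\omega_0).$$

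Restricting (9) to $S$ gives $\Lambda\sigma t_m\le\mu+C_1\sigma(t_m+\omega_0)$. For $\Lambda\ge2C_1$ it follows that
$$\sigma t_m\le2\mu/\Lambda+\sigma\omega_0 . \tag{10}$$
Next multiply (9) by $h$. We have $-z^\top h\le\|\beta\|_1-\|\hat\beta\|_1\le\sqrt s\,\|h\|$ and $h_H=-\beta_H$. Therefore
$$\mu\rho\le B\|h\|+|b_H^\top\beta_H|,\qquad B:=\Lambda\sigma t_s+C_1\sigma(t_m+\omega_0). \tag{11}$$

If $\|\beta_H\|>\rho/2$, then $\|h\|\le2\|\beta_H\|/\sqrt\kappa$ and the theorem holds. Otherwise, restrict (9) to $H$ to get $\|b_H\|\le B+\mu$. Then (11) gives $\mu\rho\le2B\|h\|+\mu\rho/2$, so $\mu\le4B/\sqrt\kappa$. Substituting (10), with $\Lambda\ge16C_1/\sqrt\kappa$, yields $\mu\le C\sigma\omega_0$. For $\omega_0\le c$, (5) forces $\rho\le C\sigma\omega_0$. ∎

### S5. Proof of Theorem 2

We use Talagrand's convex hull inequality in the following form (Ledoux and Talagrand 1991, Theorem 1.3). If $\mathcal A$ contains at least half of the sign vectors and $u>0$, then all but a fraction at most $2e^{-u^2/4}$ of the sign vectors can be written as
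$$\xi=\zeta+2\Delta,\qquad \zeta\in\operatorname{conv}\mathcal A,\quad\|\Delta\|\le u. \tag{12}$$
Necessarily $\|\Delta\|_\infty\le1$.

*Construction of $\Xi$.* Parts (a) and (b) of Lemma S1 concern $X$ only. If they fail, or if $\|a\|<\sigma\varepsilon$, let $\Xi$ contain all sign vectors. Otherwise put
$$Z=n^{-1/2}\tilde X_{R_1\cap O_x,\,A},\qquad\Gamma_1^2=\gamma+5K\delta(\mathcal V_1),\qquad\Gamma_k^2=\gamma+5K\delta(\mathcal V_k).$$
The matrix $Z$ is determined by $(X,\tilde X,a)$. By (6) for $\mathcal V_1$, its columns have norm at most $\Gamma_1$. By (6) for $\mathcal V_k$, applied to $V=xx^\top/r^2$,
$$\|Zx\|\le\Gamma_kr\qquad\text{whenever }\|x\|\le r\text{ and }\|x\|_1\le\sqrt k\,r. \tag{13}$$

Consider a grid of pairs $(\Gamma,r)$. The values of $\Gamma$ are $\Gamma_1,2\Gamma_1,4\Gamma_1,\dots$, up to the first one that is at least $\sqrt{\gamma+15K}$. The values of $r$ are those numbers $2^{-i}\|a\|$, $i\ge0$, that are at least $\sigma\varepsilon$. The number $J$ of grid points is at most a numerical multiple of $\log^2(Q/\varepsilon)$. Hence $\log(4J)$ is at most a numerical multiple of $L$. The same holds for $\log(3P)$ at each grid point, because $P\le\min\{Q/\varepsilon,\log(3s)\}$.

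At a grid point, let $\bar f=f_{\Gamma,r}/(\Gamma r\sqrt N)$. The column bound gives $\|Z_{W,H}(a\circ x)_H\|\le\Gamma_1r\|x\|$, so $\bar f(x)\le\|x\|$. Apply (12) to the set $\{\bar f\le2\mathbb E\bar f\}$ with $u=2\sqrt{\log(4J)}$. It shows that $\bar f\le2\mathbb E\bar f+2u$ outside a fraction at most $1/(2J)$ of the sign vectors. By Lemma S3 and a union bound, there is a numerical constant $C_2$ such that
$$\mathcal A=\{\xi:\ f_{\Gamma,r}(\xi)\le C_2\Gamma r\sqrt{NL}\ \text{ at every grid point}\}$$
contains at least half of the sign vectors.

Let $\Xi$ consist of the sign vectors of the form (12) for this $\mathcal A$ and $u=\sqrt k$. It omits a fraction at most $2e^{-k/4}$. For $\xi=\zeta+2\Delta\in\Xi$ and $\|a_H\|\le r$, the vector $(a\circ\Delta)_H$ has Euclidean norm at most $r$ and $\ell_1$ norm at most $\sqrt k\,r$. Since $f_{\Gamma,r}$ is a seminorm, (13) gives
$$f_{\Gamma,r}(\xi)\le r\sqrt N\,(C_2\Gamma\sqrt L+2\Gamma_k)\qquad\text{at every grid point.} \tag{14}$$

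*Accuracy on $\Xi$.* Work on $\mathcal E$, with the notation of Section S4, and note that $\omega_0\le\omega$. If $\|\beta_H\|<\sigma\varepsilon$, the result follows from Theorem 1.

Otherwise choose a grid value $r$ with $\|\beta_H\|\le r\le2\|\beta_H\|$. Let $\Gamma$ be the smallest grid value with $\Gamma^2\ge\gamma+5K\delta(\mathcal W_S)$. It exists because $t_m\le1$, and $\Gamma^2$ is at most a numerical multiple of $\gamma+\varepsilon\log(1/\varepsilon)+t_1+t_m$.

The final set $R\subseteq R_1$ passes $\mathcal W_S$, and $A\setminus H\subseteq S$. By (6), the pair $(R\cap O_x,H)$ is therefore $(\Gamma,r)$-admissible. Whatever the responses are, $|\psi_i|\le2\sigma$, so (14) gives
$$|b_H^\top\beta_H|\le\frac{2\sigma}{\sqrt n}f_{\Gamma,r}(\xi)\le4\sigma\sqrt\varepsilon\,(C_2\Gamma\sqrt L+2\Gamma_k)\|h\|\le C_3\sigma(t_m+\omega)\|h\| .$$
Here $C_3$ is numerical. The last step uses $L\ge\log(1/\varepsilon)\ge1$ and $\sqrt{\varepsilon Lt}\le\varepsilon L+t$.

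Inserting this in (11) gives
$$\sqrt\kappa\,\mu\le\Lambda\sigma t_s+(C_1+C_3)\sigma(t_m+\omega).$$
For $\Lambda\ge4(C_1+C_3)/\sqrt\kappa$, (10) yields $\mu\le C\sigma\omega$. For $\omega\le c$, (5) gives $\|h\|\le C\sigma\omega$. ∎

### S6. Proof of Corollary 3

We use a standard change of measure, as in Bassily et al. (2018). Let $\pi$ be the probability that $\xi\notin\Xi$. Under the product of the laws of $\xi$ and $(X,\tilde X)$, the same event has probability at most $2e^{-k/4}$. The data processing inequality for relative entropy gives
$$\mathcal I\ge\pi\,(k/4-\log2)-\log2 .$$
Since $k\ge8$, it follows that $\pi\le8(1+\mathcal I)/k\le\eta$. With a large enough constant in the hypotheses, $\omega$ is at most any prescribed small multiple of $\alpha$. Theorem 2 applies on $\mathcal E\cap\{\xi\in\Xi\}$. ∎

### S7. Proof of Proposition 4

It suffices to prove the two terms separately.

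Multiplying the columns of a clean sample by independent uniform signs turns any fixed $\beta$ into a vector satisfying **H4** with $\mathcal I=0$. A guarantee under **H4** therefore implies the same guarantee for every fixed $s$-sparse $\beta$. By the sparse Varshamov–Gilbert bound, there are at least $\max\{4,e^{cs\log(p/s)}\}$ unit $s$-sparse vectors at pairwise distance at least $c$. Scale them to have norm $c'\sigma\sqrt{s\log(p/s)/n}$, with $c'$ small. The relative entropy between two such models is $n\|\beta-\beta'\|^2/(2\sigma^2)$, so Fano's inequality gives the first term.

For the second term, let the only nonzero coefficient be $\beta_1=\pm\sigma\varepsilon/4$. Given $x_i$, the two laws of $y_i$ are at total variation distance at most $\varepsilon|x_{i1}|/4$. Couple them optimally. With probability at least $3/4$, the two response vectors differ in at most $N$ places. On that event, let the contamination under the negative sign reproduce the responses obtained under the positive sign. Averaged over the sign, any estimator then has error at least $\sigma\varepsilon/4$ with probability at least $3/8$. ∎

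### S8. Proof of Proposition 5

Write $\beta=\alpha v$. Under both laws the responses are independent $\mathcal N(0,1)$ variables, and under $P_1$ they are independent of $v$.

Under $P_1$, put $\zeta=1$ for a clean row and $\zeta=-M$ for a contaminated row, where $M=(1-\varepsilon)/\varepsilon\ge1$. Given $(v,y,\zeta)$, we have $v^\top\tilde x\sim\mathcal N(\alpha\zeta y,1-\alpha^2)$. The component of $\tilde x$ orthogonal to $v$ is an independent standard Gaussian vector. Let $\chi_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$g_j(y):=\mathbb E\{\chi_j(v^\top\tilde x)\mid y,v\}=\alpha^j\{(1-\varepsilon)\chi_j(y)+\varepsilon\chi_j(-My)\}.$$
Thus $g_0=1$ and $g_1=0$. The identity $\sqrt{j!}\,\chi_j(u)=\mathbb E(u+\mathrm iG)^j$ implies $\mathbb E\chi_j(My)^2\le(2M^2)^j$. Consequently
$$\mathbb Eg_j^2\le\varepsilon^2(4\alpha^2/\varepsilon^2)^j\qquad(j\ge2).$$

For a multi-index $\nu$, the multivariate Hermite polynomial $\chi_\nu(\tilde x)$ has conditional mean $g_{|\nu|}(y)\sqrt{|\nu|!/\nu!}\,v^\nu$. Expand $f$ in these polynomials, with coefficients that depend on the responses. The term of degree zero has the same mean under both laws. With $v'$ an independent copy of $v$, the Cauchy–Schwarz inequality and the multinomial theorem give
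$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)\sum_{t=2}^{d}\mathbb E(v^\top v')^t\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^n\mathbb Eg_{j_i}^2 .$$

A nonzero product has $m\le t/2$ nonzero indices, and there are at most $n^m\binom{t-1}{m-1}$ such products. The inner sum is therefore at most
$$2^t\max(1,n\varepsilon^2)^{t/2}(4\alpha^2/\varepsilon^2)^t .$$
The size of the overlap of the supports of $v$ and $v'$ has $j$th factorial moment at most $(l^2/p)^j\le1$. Its $t$th moment is thus at most the $t$th Bell number, which is at most $t^t$. Hence $\mathbb E|v^\top v'|^t\le(d/l)^t$ for $t\le d$. The whole sum is at most $\sum_{t\ge2}\vartheta^t\le2\vartheta^2$. ∎
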